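\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Guaranteed Level and Power from Blinded Data: Distribution-Free Sample Size Monitoring for Shift, Thinning and Bounded-Mean Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blinded sample size re-estimation is meant to deliver a prescribed power when the outcome distribution is unknown, but its power is usually justified by approximation or simulation. For trials with 1:1 simple randomization, we construct a stopping rule that uses only the pooled outcomes, and a nonrandomized final test, with level at most $\alpha$ and power at least $1-\beta$ in finite samples. If treatment shifts the outcome by $\delta$, or thins a count that is not identically zero by the factor $e^{-\delta}$, this holds for every control distribution, without moment or smoothness conditions. As $\delta\to0$, the expected total sample size is asymptotically at most $4(z_{1-\alpha}+z_{1-\beta})^2/(\delta^2I)$ whenever the Fisher information $I$ of the unknown distribution is finite. Under an explicit condition on $(\alpha,\beta)$ that covers conventional choices, no blinded design improves this constant, even one tailored to the true distribution. We also find the optimal constant under contamination of order $\delta$ in either arm, below a critical amount, and for mean differences of bounded outcomes, including unequal variances and non-inferiority. The proofs rest on a measure of information that is computed from blinded data and controls both errors for every treatment assignment. The rule is conservative at moderate sample sizes.
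\end{abstract}

\section{Introduction}

A sample size calculation depends on features of the outcome distribution that are rarely known when a trial is planned. Stein (1945) showed that for normal outcomes a two-stage design achieves a prescribed level and power whatever the variance. Internal pilot studies brought this idea to clinical trials (Wittes and Brittain, 1990). Blinded versions are preferred because they keep treatment assignments concealed, and they may use a single review (Gould and Shih, 1992; Kieser and Friede, 2003) or continuous monitoring (Friede and Miller, 2012; Xu and Friede, 2025).

The usual blinded procedures do not retain Stein's guarantee. Their level can be made exact under the hypothesis of identical arms, for example by permutation tests (Glimm and L\"auter, 2013; Proschan et al., 2014), but much less is known about power. The closest result is that of Maeda et al.\ (2026), who assume normal outcomes and bound an asymptotic approximation to the power from below.

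Xu, Li and Friede (2026) recently unified blinded procedures across outcome types and proposed robust estimators of the nuisance parameters. They proved that the level is asymptotically correct as the pilot grows. Their simulations show what is still missing. With nominal power $0.8$ and $30\%$ contamination of one normal arm, the one-sample variance rule has power $0.64$ after a pilot of five patients per group. The robust rules have power near $0.5$ at every pilot size considered. They name protection against insufficient power as a direction for further work.

This raises two questions. Can a blinded design guarantee both level and power in finite samples, for all outcome distributions at once? If so, how many patients does it need?

We answer both for 1:1 simple randomization. For a shift effect, and for a thinning effect on counts that are not identically zero, the guarantee is attainable for every control distribution. For small effects, finite Fisher information and conventional error rates, it costs nothing to first order: one design needs asymptotically no more patients than the best blinded design tailored to the true distribution. For a shift, the variance in the classical formula is thereby replaced by the inverse Fisher information, which is smaller for every non-normal distribution. We also treat small amounts of arbitrary contamination, and mean differences of bounded outcomes.

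The method does not estimate a nuisance parameter. We use two statistics, one centered under the null hypothesis and one under the alternative, whose \emph{difference} does not involve the treatment label. Each drives a process that measures the evidence against its own hypothesis. Neither process can be seen under blinding, but the distance between them can be bounded from the pooled outcomes. Recruitment stops once this bound shows that one of the two hypotheses will be refuted, however the labels turn out.

Several ingredients have precedents. Information-based monitoring and data-dependent weighting appear in Mehta and Tsiatis (2001) and Fisher (1998). Asymptotic adaptation to an unknown density goes back to H\'ajek (1962). Outside the blinded setting, Farrell (1966) studied distribution-free sequential intervals of bounded length for quantiles, and Albers (1991) analyzed a rank version of Stein's procedure asymptotically. Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026) combined finite-sample validity with Gaussian efficiency for a bounded mean at a fixed sample size. Our final test is a betting test of the kind used in the latter paper, with Huber's (1964) least informative distribution in place of the normal. Scores are learned by the Prod algorithm of Cesa-Bianchi et al.\ (2007), and the clipped scores that arise under contamination are those of Huber (1965) and Rieder (1978). To our knowledge, the blinded control of two coupled processes, the resulting power guarantee and its optimality are new.

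Section~\ref{sec2} describes the design and states the results. Section~\ref{sec3} applies them to common endpoints, and Section~\ref{sec4} discusses limitations. The proofs are in Section~A of the Supplementary Materials.

\section{Distribution-free blinded sample size monitoring}\label{sec2}

\subsection{Proposed general framework}

Let $(A_i,Z_i)$, $i\ge1$, be independent copies of $(A,Z)$. The label $A$ equals $1$ (treatment) or $-1$ (control), each with probability $1/2$. The outcome $Z$ takes values in a Polish space $\cZ$, with law $G$ under treatment and $F$ under control. The blinded data $Z_1,Z_2,\ldots$ have the \emph{pooled law} $H=(F+G)/2$. The null and alternative hypotheses are sets $\cP_0$ and $\cP_1$ of pairs $(F,G)$.

We write $Ff=\int f\,dF$ and $x_\pm=\max(\pm x,0)$. The standard normal density, distribution function and quantiles are $\varphi$, $\Phi$ and $z_p$. Fix $\alpha,\beta\in(0,1/2)$ and put $z_*=z_{1-\alpha}+z_{1-\beta}$.

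A \emph{blinded design} consists of a total sample size $N$, which is a stopping time for $Z_1,Z_2,\ldots$, and a decision based on $(A_i,Z_i)_{i\le N}$. Both may use an independent random variable, although ours will not. The design is \emph{valid} if
\begin{equation}\label{valid}
\PP(N<\infty,\text{ reject})\le\alpha\ \text{ on }\cP_0,\qquad
\PP(N<\infty,\text{ do not reject})\le\beta\ \text{ on }\cP_1 .
\end{equation}
A valid design has power at least $1-\beta$ at every alternative under which it stops almost surely.

A \emph{certificate} is a triple $s=(\psi,d_0,d_1)$ of bounded measurable functions on $\cZ$ such that
\begin{equation}\label{cert}
\E\{A\psi(Z)-d_0(Z)\}\le0\ \text{ on }\cP_0,\qquad
\E\{A\psi(Z)-d_1(Z)\}\ge0\ \text{ on }\cP_1 .
\end{equation}
The two statistics in (\ref{cert}) differ by $d(Z)$ and are bounded in absolute value by $v(Z)$, where
\[
d=d_1-d_0,\qquad v=|\psi|+\max(|d_0|,|d_1|).
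\]
Choose constants $\varepsilon,\eta\in(0,1]$ and $M\ge1$. A certificate is \emph{admissible} if $v\le\varepsilon$ and $|d|\le\varepsilon^2$ everywhere. Its \emph{information increment} is the function
\begin{equation}\label{gamma}
\gamma_s=2d-v^2-2\eta d_- .
\end{equation}

Let $\Lambda$ be the distribution function with density proportional to $e^{-x^2/2}$ for $|x|\le M$ and to $e^{M^2/2-M|x|}$ for $|x|>M$, with a common normalizing constant. Put $h(p)=\Lambda'(\Lambda^{-1}(p))$ and
\begin{gather*}
B=M\varepsilon,\qquad c=6B/\eta,\qquad
y_0=\Lambda^{-1}\{1-\beta\Lambda(M)\}-\Lambda^{-1}\{\alpha\Lambda(M)\},\\
R=y_0^2+2c(y_0+2M).
\end{gather*}
The threshold $R$ tends to the classical value $z_*^2$ when $M\to\infty$ and $cM\to0$.

\medskip
\noindent\textbf{Algorithm 1 (Blinded information monitoring).}
\begin{description}
\item[Step 1: Choice of score.] For patient $i$, choose an admissible certificate $s_i=(\psi_i,d_{0,i},d_{1,i})$, depending measurably on $Z_1,\ldots,Z_{i-1}$.
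\item[Step 2: Monitoring.] Compute the \emph{blinded information} $J_n=\sum_{i\le n}\gamma_{s_i}(Z_i)$, and stop at $N=\inf\{n:J_n\ge R\}$.
\item[Step 3: Final analysis.] Unblind the data. Let $Y_n=\{c^2+(y_0^2+2cy_0-J_n)_+\}^{1/2}$, and compute
\begin{equation}\label{p}
p_0=\alpha\Lambda(M),\qquad
p_i=p_{i-1}+h(p_{i-1})\,\frac{A_i\psi_i(Z_i)-d_{0,i}(Z_i)}{Y_{i-1}-3B/2}.
\end{equation}
Reject the null hypothesis if and only if $p_N\ge\Lambda(M)$.
\end{description}

Any choice in Step 1 gives a valid design. To obtain an efficient one, fix a countable \emph{dictionary} of admissible certificates $s^{(j)}$, with increments $\gamma_j$ and weights $\pi_j>0$ summing to one, and take
\begin{equation}\label{prod}
s_i=\sum_j\omega_{ij}s^{(j)},\qquad
\omega_{ij}\propto\pi_j\prod_{l<i}\Big\{1+\frac{\gamma_j(Z_l)}{10\varepsilon}\Big\},\qquad \sum_j\omega_{ij}=1 .
\end{equation}
In the dictionaries below, any member that is not admissible is replaced by $(0,0,0)$.

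\begin{rem}[Interpretation of the blinded information]\rm
A pair with pooled law $H$ has the form $((1-m)H,(1+m)H)$, where $m(Z)=\E(A\mid Z)$, $|m|\le1$ and $Hm=0$. Suppose that $m_0$ and $m_1$ give pairs in $\cP_0$ and $\cP_1$. Then (\ref{cert}) implies $Hd\le H\{\psi(m_1-m_0)\}$, so that
\begin{equation}\label{dual}
H\gamma_s\le H\{2\psi(m_1-m_0)-\psi^2\}\le H(m_1-m_0)^2 .
\end{equation}
Thus the mean increment never exceeds the squared distance between two hypotheses that the blinded data cannot tell apart.
\end{rem}

\subsection{Theoretical results}

\begin{theorem}[Finite-sample control of both errors]\label{t1}
For any hypotheses $\cP_0,\cP_1$, any constants $\varepsilon,\eta\in(0,1]$ and $M\ge1$, and any choices in Step 1, Algorithm 1 is valid. The bounds (\ref{valid}) also hold for dependent or non-identically distributed patients, provided that the conditional law of each $(A_i,Z_i)$ given the earlier patients belongs to the hypothesis concerned.
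\end{theorem}

The remaining results assume independent and identically distributed patients. The next lemma shows that rule (\ref{prod}) does almost as well as the best member of the dictionary.

\begin{lemma}[Upper bound for the sample size]\label{l1}
Under (\ref{prod}), for every $j$ such that $H(\gamma_j-\varepsilon|\gamma_j|/2)>0$,
\[
\E(N)\le\frac{R+2\varepsilon^2+10\varepsilon\log(1/\pi_j)}{H(\gamma_j-\varepsilon|\gamma_j|/2)} .
\]
\end{lemma}

For the converse, put $w_0=2z_*/\varphi(z_{1-\alpha})$ and $w_1=2z_*/\varphi(z_{1-\beta})$, and consider the condition
\begin{equation}\tag{C}
z_*^2+w_0\alpha+w_1\beta\le\min(w_0,w_1).
\end{equation}
It excludes error rates at which it pays to randomize between a larger trial and no trial. We verify in Section~\ref{a3} that it holds whenever $10^{-5}\le\alpha\le\beta\le0.2$.

\begin{lemma}[Lower bound for all blinded designs]\label{l2}
Assume (C). Consider a sequence of testing problems with simple hypotheses $((1-m_j)H,(1+m_j)H)$, $j=0,1$, where $H,m_0,m_1$ vary along the sequence. Suppose that $\Delta=H(m_1-m_0)^2>0$ and
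\begin{equation}\label{lind}
H\{\max(|m_0|,|m_1|)>u\}=o(\Delta)\quad\text{for every }u>0 .
\end{equation}
Then every sequence of valid blinded designs satisfies $\liminf\Delta\,\E(N)\ge z_*^2$.
\end{lemma}

We now model how treatment acts, and leave the outcome distribution arbitrary. Let $\cZ$ be locally compact, and let $(K_t)_{t\ge0}$ be a Feller semigroup. That is, the $K_t$ are Markov kernels which form a strongly continuous semigroup on the space $C_0(\cZ)$ of continuous functions vanishing at infinity. An effect of size $\delta$ turns $F$ into $FK_\delta$. There are two main cases.
\begin{itemize}
\item \emph{Shift.} Here $\cZ=\mathbb R^{q+1}$, and $K_t$ adds $t$ to the last coordinate. The other $q\ge0$ coordinates are baseline covariates.
\item \emph{Thinning.} Here $\cZ=\{0,1,2,\ldots\}$, and $K_t$ retains each event independently with probability $e^{-t}$.
\end{itemize}
For a fixed $k\ge0$, with $\TV(F,G)=\sup_C|F(C)-G(C)|$, let
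\begin{equation}\label{hyp}
\cP_0=\{(F,G):\TV(G,F)\le k\delta\},\qquad
\cP_1=\{(F,G):\TV(G,FK_\delta)\le k\delta\}.
\end{equation}
For $k=0$ we test no effect against an effect of size $\delta$. Since $F$ is arbitrary, this already allows any proportion of outliers on which treatment acts in the same way. For $k>0$, a further fraction $k\delta$ of each arm may be replaced by outcomes from an arbitrary distribution.

Write $\osc(g)=\sup g-\inf g$. Every bounded measurable $g$ \emph{generates} the triple
\begin{equation}\label{gen}
\psi=\frac{g+K_\delta g}{2},\qquad d_0=\frac{k\delta\osc(g)}{2},\qquad d_1=\frac{K_\delta g-g}{2}-d_0 .
\end{equation}
This is a certificate for (\ref{hyp}). On $\cP_0$ we have $\E\{A\psi(Z)\}=(G\psi-F\psi)/2\le d_0$, because $\osc(\psi)\le\osc(g)$. Moreover, $A\psi-d_1$ equals $g+d_0$ under treatment and $-K_\delta g+d_0$ under control. Its mean $(Gg-FK_\delta g)/2+d_0$ is therefore nonnegative on $\cP_1$.

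Let $L$ be the generator of the semigroup, with domain $\cD$, and define
\begin{equation}\label{info}
I_k(F)=\sup_{g\in\cD}\{2FLg-Fg^2-4k\osc(g)\}\in[0,\infty].
\end{equation}
For $k=0$ this is the Fisher information of $t\mapsto FK_t$ at $t=0$. For a shift it is the variational formula of Huber (1964), which also underlies score matching (Hyv\"arinen, 2005).

To specify the design for $0<\delta\le1/2$, take
\begin{equation}\label{tune}
\varepsilon=\delta\log(1/\delta),\qquad M=\{2\log(1/\delta)\}^{1/2},\qquad\eta=\delta^{1/2}.
\end{equation}
Let $g_1,g_2,\ldots$ be dense in $\cD$ for the norm $\|g\|_\infty+\|Lg\|_\infty$; such a sequence exists because $C_0(\cZ)$ is separable. Let $g_0$ be the arctangent of the last coordinate for a shift, $g_0(x)=-1\{x>0\}$ for thinning, and $g_0=0$ otherwise. The dictionary consists of the certificates generated by $\delta g_j/2$ and by $2^{-j}g_0$, $j\ge1$, each with weight $2^{-j-1}$. Nothing in this design depends on the outcome distribution.

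\begin{theorem}[Distribution-free validity at the optimal sample size]\label{t2}
For the hypotheses (\ref{hyp}), this design has the following properties.
\begin{enumerate}
\item[(a)] It is valid for every $\delta\in(0,1/2]$. If $k=0$, then $\E(N)<\infty$ for every $(F,G)$ in the shift case, and for every $(F,G)$ with $H(\{0\})<1$ in the thinning case. The power at all such alternatives is at least $1-\beta$.
\item[(b)] If the pooled law converges weakly to $F$ as $\delta\to0$, and $0<I_k(F)\le\infty$, then
\[
\limsup_{\delta\to0}\delta^2\,\E(N)\le4z_*^2/I_k(F).
\]
\item[(c)] Assume (C), $I_0(F)<\infty$ and $I_k(F)>0$, and let the pooled law be $(F+FK_\delta)/2$. Then every family of valid blinded designs, even one that depends on $F$, satisfies
\[
\liminf_{\delta\to0}\delta^2\,\E(N)\ge4z_*^2/I_k(F).
\]
\end{enumerate}
\end{theorem}

In the setting of (c), the smallest possible expected sample size is thus asymptotic to
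\begin{equation}\label{nF}
n(F)=\frac{4(z_{1-\alpha}+z_{1-\beta})^2}{\delta^2I_k(F)},
\end{equation}
and one design attains it for all such $F$.

\begin{rem}[The optimal amount of clipping]\label{r2}\rm
The proof also evaluates (\ref{info}). If $I_0(F)<\infty$, there is a score $S\in L^2(F)$ with $FLg=F(Sg)$ on $\cD$, and $I_0(F)=FS^2$. For $k>0$, we have $I_k(F)>0$ if and only if $2k<FS_+$. In that case $I_k(F)=F\bar S^2$, where $\bar S$ is $S$ clipped to the interval $[a,b]$ determined by
\begin{equation}\label{clip}
F(S-b)_+=F(a-S)_+=2k .
\end{equation}
The clipping constants need not be chosen by the user.
\end{rem}

For bounded outcomes, no model of the treatment effect is needed. Some restriction on the tails is unavoidable for inference on means (Bahadur and Savage, 1956).

\begin{theorem}[Mean differences of bounded outcomes]\label{t3}
Let $\cZ=[0,1]$, $\delta_0\le0\le\delta_1$ and $\delta=\delta_1-\delta_0\in(0,1/2]$. Let $\cP_0$ contain all pairs whose mean difference, treatment minus control, is at most $\delta_0$. Let $\cP_1$ contain all pairs for which it is at least $\delta_1$. With the constants and dictionary of Section~\ref{a5}, Algorithm 1 is valid and $N$ is bounded. For a fixed pooled law with variance $\sigma^2>0$,
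\[
\E(N)\le\frac{4\sigma^2z_*^2}{\delta^2}\,\big\{1+O\big(\delta\log^2(1/\delta)\big)\big\}\qquad\text{as }\delta\to0 .
\]
Under (C), every family of valid blinded designs has $\liminf\delta^2\E(N)\ge4\sigma^2z_*^2$ at this pooled law.
\end{theorem}

Monitoring need not take place after every patient. The path of $J_n$ can be computed retrospectively at any blinded review, and the test can be applied to the first $N$ patients once a review finds that $N$ has been reached. This leaves (\ref{valid}) intact. With probability tending to one, a single re-estimation and one final blinded check suffice.

\begin{cor}[Internal pilot version]\label{c1}
Use the design of Theorem~\ref{t2}. Let $I_0(F)<\infty$ and $I_k(F)>0$, and let the pooled law be $(F+FK_\delta)/2$. Fix $\zeta>0$, and let the pilot size satisfy $n_p/n(F)\to\vartheta\in(0,1)$ as $\delta\to0$. Put $\widehat N=\lceil(1+\zeta)n_pR/J_{n_p}\rceil$ if $J_{n_p}>0$, and $\widehat N=2n_p$ otherwise. Then $\widehat N/n(F)\to1+\zeta$ in probability, and $\PP(N\le\widehat N)\to1$.
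\end{cor}

\section{Application to common endpoints}\label{sec3}

\begin{exam}[Continuous outcomes]\rm
Take a shift on $\mathbb R$ with $k=0$. If $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, then $S=-f'/f$. For the normal law, (\ref{nF}) is the classical total $4\sigma^2z_*^2/\delta^2$. For any other such law with variance $\sigma^2$ it is smaller, by the information inequality.

For instance, $F=0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,4^2)$ has variance $2.5$. The bound $I_0(F)\ge(Fg')^2/Fg^2$, with $g$ the identity clipped at $\pm1.5$, gives $I_0(F)>0.70$. Hence (\ref{nF}) is less than $58\%$ of the variance-based sample size. Multiplicative effects, as in gamma and lognormal models, are shifts on the log scale.
\end{exam}

\begin{exam}[Unequal variances and contamination of one arm]\rm
Suppose that the arms have arbitrary, possibly different, distributions that are symmetric about $\mu_1$ and $\mu_2$. This covers all continuous scenarios simulated by Xu, Li and Friede (2026). Randomize independent patients in pairs, one to each arm. Let $Z$ be the first outcome minus the second, and let $A$ be the label of the first patient.

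The treatment-minus-control difference $AZ$ is symmetric about $\mu_1-\mu_2$. Hence the law of $Z$ given $A=1$ is its law given $A=-1$ shifted by $2(\mu_1-\mu_2)$. For $\delta\le1/4$, Theorem~\ref{t2}(a) with $k=0$ and effect $2\delta$ gives level at most $\alpha$ at $\mu_1=\mu_2$ and power at least $1-\beta$ at $\mu_1-\mu_2=\delta$. This holds for any amount of symmetric contamination.
\end{exam}

\begin{exam}[Counts and binary outcomes]\rm
Thinning multiplies the mean $\lambda$ of a negative binomial law by $e^{-\delta}$ and preserves its dispersion $\phi$. Here $S(x)=(\lambda-x)/(1+\phi\lambda)$, so for $k=0$,
\[
n(F)=4z_*^2(1/\lambda+\phi)/\delta^2 .
\]
To first order this is the usual parametric formula. Our design attains it while keeping its guarantees for other count distributions, including zero-inflated and heavy-tailed ones. For a Bernoulli law with parameter $p$, thinning is a relative risk of $e^{-\delta}$, and $n(F)=4z_*^2(1-p)/(p\delta^2)$. Risk differences and bounded questionnaire scores are covered by Theorem~\ref{t3}, where $\delta_0<0=\delta_1$ gives a non-inferiority trial.
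\end{exam}

\section{Conclusions}\label{sec4}

For shift and thinning effects, and for mean differences of bounded outcomes, blinded data suffice to control both errors in finite samples without a parametric model. Under the conditions of Theorems~\ref{t2} and~\ref{t3}, neither this guarantee nor ignorance of the outcome distribution changes the leading term of the optimal blinded sample size.

The results have limits. They assume 1:1 randomization of independent patients or pairs, apart from the extension in Theorem~\ref{t1}. Theorem~\ref{t2} guarantees power at the planning effect and does not assert that power is monotone in the effect. Optimality is pointwise in $F$ as $\delta\to0$.

The constants were chosen to keep the proofs short, and convergence is slow. For $\alpha=0.025$, $\beta=0.2$, $M=2$ and $\eta=1$, the threshold $R$ is about $50$ when $\varepsilon=0.25$ and about $10.2$ when $\varepsilon=0.01$, compared with $z_*^2=7.85$. Efficient scores require $\varepsilon$ to be at least of the order of the standardized effect. In trials of a few hundred patients the rule would therefore need several times the classical sample size. We have not studied it by simulation, and sharpening the constants is the main step toward routine use.

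\appendix
\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

\subsection{Proof of Theorem \ref{t1}}

\emph{Step 1: a single update.} We have $h'(p)=-\max[-M,\min\{\Lambda^{-1}(p),M\}]$. Hence $h$ is concave and $M$-Lipschitz, and $h(p)\le M\min(p,1-p)$. Also, $h'$ is Lipschitz, with $h''\ge-1/h$ almost everywhere.

For $x\in\mathbb R$ and $|\xi|<1/M$, put $p=\Lambda(x)$, $p'=p+h(p)\xi\in(0,1)$ and $T(x,\xi)=\Lambda^{-1}(p')$. Between $p$ and $p'$, the ratio $h/h(p)$ lies in $[1-M|\xi|,1+M|\xi|]$. Taylor's formula therefore gives
\[
0\le h(p)+h'(p)(p'-p)-h(p')\le\frac{h(p)\xi^2}{2(1-M|\xi|)} .
\]
Since $\partial_xT=\{h(p)+h'(p)(p'-p)\}/h(p')$ and $\partial_\xi T=h(p)/h(p')$, we obtain
\begin{equation}\label{der}
1\le\partial_xT\le1+\frac{\xi^2}{2(1-M|\xi|)^2},\qquad
\frac1{1+M|\xi|}\le\partial_\xi T\le\frac1{1-M|\xi|} .
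\end{equation}

\emph{Step 2: a bound for every assignment.} For $j=0,1$, let
\[
\xi_{j,i}=\frac{A_i\psi_i(Z_i)-d_{j,i}(Z_i)}{Y_{i-1}-3B/2}.
\]
Since $Y_{i-1}\ge c\ge6B$, we have $M|\xi_{j,i}|\le2/9$. Alongside $p_i=p_{i-1}+h(p_{i-1})\xi_{0,i}$, define
\[
q_0=1-\beta\Lambda(M),\qquad q_i=q_{i-1}+h(q_{i-1})\xi_{1,i}.
\]
Both sequences stay in $(0,1)$ by Step 1.

The function $Q(y)=y_+^2+2cy$ is an increasing bijection of $\mathbb R$. Put $y_n=Q^{-1}\{Q(y_0)-J_n\}$. Since $y_0>0$, we have $Y_n=(y_n)_++c$. We claim that, for all outcomes and all labels,
\begin{equation}\label{gap}
\Lambda^{-1}(q_n)-\Lambda^{-1}(p_n)\le y_n .
\end{equation}
Equality holds for $n=0$. Assume (\ref{gap}) for $n=i-1$. Write $x=\Lambda^{-1}(p_{i-1})$, $\tilde x=\Lambda^{-1}(q_{i-1})$, $y=y_{i-1}$, $Y=Y_{i-1}$ and $W=Y-5B/2$. Let $d$ and $v$ be those of $s_i$, evaluated at $Z_i$, and put
\[
a=\frac{y_+v^2}{2W^2},\qquad b=\frac{d_+}{Y-B/2},\qquad b'=\frac{d_-}{W}.
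\]
Every $\xi$ between $\xi_{0,i}$ and $\xi_{1,i}$ satisfies $|\xi|\le v/(Y-3B/2)$, and $Mv\le B$. Thus (\ref{der}) gives
\[
T(\tilde x,\xi_{1,i})-T(x,\xi_{1,i})\le y+a,\qquad
T(x,\xi_{0,i})-T(x,\xi_{1,i})\ge b-b' .
\]
The first inequality uses the upper bound on $\partial_xT$ if $\tilde x\ge x$, and the lower bound otherwise. The second uses $\xi_{0,i}-\xi_{1,i}=d/(Y-3B/2)$. So the left side of (\ref{gap}) at $n=i$ is at most $y+t$, where $t=a-b+b'$. It remains to show that $Q(y+t)\le Q(y)-\gamma_{s_i}(Z_i)$.

We have $W\ge y_+$ and $W\ge c/2\ge3B$. At most one of $b,b'$ is nonzero, and $\varepsilon\le B$, so $a+b+b'\le3\varepsilon^2/(2W)\le B$. Hence $t^2\le B(a+b+b')$. Since $Q'(y)=2Y$ and $Q'$ is $2$-Lipschitz,
\[
Q(y+t)-Q(y)\le2Yt+t^2\le(2Y+B)a-(2Y-B)b+(2Y+B)b' .
\]
For the first term, the inequality of arithmetic and geometric means gives
\[
(Y+B/2)\,y_+=(Y+B/2)(Y-c)\le(Y+B/4-c/2)^2\le W^2,
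\]
so $(2Y+B)a\le v^2$. For the second, $(2Y-B)b=2d_+$. For the third, $(2Y+B)/W=2+6B/W\le2+12B/c=2+2\eta$. Therefore
\[
Q(y+t)-Q(y)\le v^2-2d_++2(1+\eta)d_-=-\gamma_{s_i}(Z_i),
\]
which proves (\ref{gap}).

\emph{Step 3: the errors.} The quantities $s_i$, $Y_{i-1}$, $p_{i-1}$ and $q_{i-1}$ are determined by the first $i-1$ patients. By (\ref{cert}), $(p_n)$ is a nonnegative supermartingale under the null hypothesis, and $(1-q_n)$ is one under the alternative. This uses only the conditional law of each patient given the earlier ones. Optional stopping and Markov's inequality give, under the null hypothesis,
\[
\PP\{N<\infty,\ p_N\ge\Lambda(M)\}\le p_0/\Lambda(M)=\alpha .
\]
Since $R=Q(y_0)-Q(-2M)$, we have $y_N\le-2M$ when $N<\infty$. If the test does not reject, then $\Lambda^{-1}(p_N)<M$, and (\ref{gap}) gives $\Lambda^{-1}(q_N)<-M$. By symmetry of $\Lambda$, this means $1-q_N>\Lambda(M)$. Under the alternative, that event has probability at most $(1-q_0)/\Lambda(M)=\beta$. \eop

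\subsection{Proof of Lemma \ref{l1}}

Mixtures of admissible certificates are admissible certificates. At each outcome, $\gamma_s=\min\{2d,2(1+\eta)d\}-v^2$ is concave in $s$ and lies in $[-5\varepsilon^2,2\varepsilon^2]$. Put $\nu=1/(10\varepsilon)$, so that $\nu|\gamma_j|\le\varepsilon/2\le1/2$. By concavity, the inequality $u\ge\log(1+u)$ and telescoping,
\[
\nu J_n\ge\sum_{i\le n}\log\Big\{1+\nu\sum_j\omega_{ij}\gamma_j(Z_i)\Big\}
=\log\sum_j\pi_j\prod_{i\le n}\{1+\nu\gamma_j(Z_i)\}.
\]
Keep only the $j$th term, and use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives
\begin{equation}\label{regret}
J_n\ge\sum_{i\le n}U_i-10\varepsilon\log(1/\pi_j),\qquad U_i=\gamma_j(Z_i)-\varepsilon|\gamma_j(Z_i)|/2 .
\end{equation}
Hence $N\le\tau$, the first time at which $\sum_{i\le n}U_i\ge R+10\varepsilon\log(1/\pi_j)$. Since $U_i\le2\varepsilon^2$, Wald's identity yields
\[
\E(U_1)\,\E\{\min(\tau,n)\}\le R+10\varepsilon\log(1/\pi_j)+2\varepsilon^2 .
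\]
Letting $n\to\infty$ completes the proof. \eop

\subsection{Proof of Lemma \ref{l2}}\label{a3}

\emph{Step 1: the Gaussian problem.} For a standard normal variable $X$, let
\[
r(t)=\E\min(w_0,w_1e^{\sqrt tX-t/2}),\qquad t\ge0 .
\]
This continuous function is the smallest sum of the two error probabilities, weighted by $w_0$ and $w_1$, for testing $\mathcal N(0,1)$ against $\mathcal N(\sqrt t,1)$. Put $a=\log(w_0/w_1)=z_*(z_{1-\alpha}-z_{1-\beta})/2$. For $t>0$,
\[
r(t)=w_0\Phi\Big(-\frac{\sqrt t}2-\frac a{\sqrt t}\Big)+w_1\Phi\Big(-\frac{\sqrt t}2+\frac a{\sqrt t}\Big),\qquad
-r'(t)=\frac{w_0}{2\sqrt t}\,\varphi\Big(\frac{\sqrt t}2+\frac a{\sqrt t}\Big).
\]
In particular, $r(z_*^2)=w_0\alpha+w_1\beta$ and $r'(z_*^2)=-1$. With $f(t)=t+r(t)$, condition (C) says that $f(z_*^2)\le f(0)$.

The derivative of $\log(-r')$ is $(4a^2-4t-t^2)/(8t^2)$. So $-r'$ increases strictly up to some $t_0\ge0$ and decreases strictly afterwards. If $z_*^2\le t_0$, then $f'>0$ on $(0,z_*^2)$, contradicting (C). Thus $z_*^2>t_0$, and $f$ increases on $[z_*^2,\infty)$. On $(0,z_*^2)$, the sign of $f'$ can change only from positive to negative, so the minimum over $[0,z_*^2]$ is at an endpoint. Therefore
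\begin{equation}\label{lag}
t+r(t)\ge z_*^2+w_0\alpha+w_1\beta\qquad\text{for all }t\ge0 .
\end{equation}

\emph{Step 2: testing the labels.} Consider finitely many independent signs $A_i$, with means $m_{0i}$ under one hypothesis and $m_{1i}$ under the other. Let $V=\sum_i(m_{1i}-m_{0i})^2$, and let $r_*$ be the smallest weighted sum of errors. We claim that $r_*-r(V)\to0$ as $u=\max_{i,j}|m_{ji}|\to0$, uniformly over arrays with $V$ bounded.

It suffices to consider sequences with $V\to t$. The likelihood ratio is $\prod_i(1+\xi_i)$, where $\xi_i=A_i(m_{1i}-m_{0i})/(1+A_im_{0i})$. Under the first hypothesis the $\xi_i$ are independent with mean zero. Surely, $|\xi_i|\le2u/(1-u)$ and
\[
V/(1+u)^2\le\sum_i\xi_i^2\le V/(1-u)^2 .
\]
By Lindeberg's theorem and a Taylor expansion, the log likelihood ratio converges in law to $\mathcal N(-t/2,t)$. Thus $r_*=\E\min\{w_0,w_1\prod_i(1+\xi_i)\}\to r(t)$, as claimed.

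\emph{Step 3: conditioning on the blinded data.} It suffices to consider subsequences along which $\Delta\E(N)$ is bounded. The blinded data and the auxiliary random variable have the same joint law under both hypotheses. Given them, $N$ is fixed, and the labels are independent with means $m_j(Z_i)$. Let $V$ and $r_*$ refer to the first $N$ labels. Validity implies $w_0\alpha+w_1\beta\ge\E(r_*)$.

By Wald's identity, $\E(V)=\Delta\E(N)$, so $V$ is bounded in probability. The same identity and (\ref{lind}) give
\[
\PP\Big\{\max_{i\le N,\,j}|m_j(Z_i)|>u\Big\}\le\E(N)\,H\{\max(|m_0|,|m_1|)>u\}\to0 .
\]
By Step 2, the bounded variable $r_*-r(V)$ tends to zero in probability. Using (\ref{lag}),
\[
w_0\alpha+w_1\beta\ge\E\{r(V)\}-o(1)\ge z_*^2+w_0\alpha+w_1\beta-\Delta\E(N)-o(1).
\]
This proves the lemma.

Finally, let $10^{-5}\le\alpha\le\beta\le0.2$, and put $x=z_{1-\alpha}\in[0.84,4.27]$ and $y=z_{1-\beta}\ge z_{0.8}$. Then (C) reads $x/2+\alpha/\varphi(x)\le\Phi(y)/\varphi(y)-y/2$. The left side is at most $x/2+1/x<2.38$. The right side increases in $y$ and exceeds $2.43$ at $z_{0.8}$. So (C) holds. \eop

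\subsection{Proof of Theorem \ref{t2}}

\emph{Part (a).} Validity follows from Theorem~\ref{t1}. Let $k=0$. In the stated cases, $K_\delta g_0\ge g_0$ and $\kappa=H(K_\delta g_0-g_0)>0$. For fixed $\delta$ and large $j$, the certificate generated by $2^{-j}g_0$ is admissible, and its increment satisfies
\[
H(\gamma-\varepsilon|\gamma|/2)\ge(1-\varepsilon/2)2^{-j}\kappa-O(4^{-j})>0 .
\]
Lemma~\ref{l1} gives $\E(N)<\infty$.

\emph{Part (b).} Both $\sup|\Lambda-\Phi|$ and $1-\Lambda(M)$ are $O(e^{-M^2/2})=O(\delta)$. Hence $y_0=z_*+O(\delta)$. Under (\ref{tune}) we have $cM\to0$, so $R\to z_*^2$.

Fix $g=g_j$. Since $(K_\delta g-g)/\delta\to Lg$ uniformly, the certificate generated by $\delta g/2$ satisfies, uniformly on $\cZ$,
\[
v=\delta|g|/2+O(\delta^2),\qquad d=\delta^2\{Lg-2k\osc(g)\}/4+o(\delta^2).
\]
It is admissible for small $\delta$, because $\varepsilon/\delta\to\infty$. Since $\eta,\varepsilon\to0$, we also have, uniformly,
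\begin{equation}\label{expand}
\gamma-\varepsilon|\gamma|/2=\delta^2\{2Lg-g^2-4k\osc(g)\}/4+o(\delta^2).
\end{equation}
The functions $g$ and $Lg$ are bounded and continuous. Weak convergence and Lemma~\ref{l1} give
\[
\limsup\delta^2\E(N)\le4z_*^2/\{2FLg-Fg^2-4k\osc(g)\}
\]
whenever the denominator is positive. By density, its supremum over $g_1,g_2,\ldots$ is $I_k(F)$.

\emph{Part (c), Step 1: the score.} We use standard facts about semigroups: $\cD$ is dense in $C_0(\cZ)$ and invariant under each $K_u$, and $K_tg-g=\int_0^tLK_ug\,du$ for $g\in\cD$ (Ethier and Kurtz, 1986, Chapter 1).

Rescaling $g$ in (\ref{info}) gives $(FLg)^2\le I_0(F)Fg^2$. As $\cD$ is dense in $L^2(F)$, the Riesz theorem provides $S\in L^2(F)$ with $FLg=F(Sg)$ on $\cD$ and $FS^2=I_0(F)$. Therefore
\begin{equation}\label{flow}
FK_tf-Ff=\int_0^tF(SK_uf)\,du
\end{equation}
for $f\in\cD$. Both sides are finite signed measures applied to $f$, so (\ref{flow}) holds for all bounded measurable $f$. Taking $f=1$ gives $FS=0$. It also follows that $FK_t\to F$ in total variation as $t\to0$.

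\emph{Step 2: convergence of the label means.} Let $G=FK_\delta$ and $H=(F+G)/2$. Write $G=(1+m)H$ and $F=(1-m)H$ with $|m|\le1$, and put $S_\delta=2m/\delta$.

For $0\le u\le\delta$, the functions $f_u=m/\{\delta+(u-\delta/2)m\}$ are uniformly bounded and satisfy $\partial_uf_u=-f_u^2$. By (\ref{flow}) and Fubini's theorem,
\[
Gf_\delta-Ff_0=\int_0^\delta F\{SK_uf_u-K_u(f_u^2)\}\,du\le\delta\,FS^2/4 .
\]
The inequality uses $K_u(f_u^2)\ge(K_uf_u)^2$ and $Sw-w^2\le S^2/4$. Direct calculation gives
\[
Gf_\delta-Ff_0=\frac1\delta H\Big\{\frac{m(1+m)}{1+m/2}-\frac{m(1-m)}{1-m/2}\Big\}
=\frac1\delta H\Big(\frac{m^2}{1-m^2/4}\Big)\ge\frac{Hm^2}\delta .
\]
Hence $HS_\delta^2\le FS^2$. For $g\in\cD$, we have $H(S_\delta g)=(Gg-Fg)/\delta\to F(Sg)$ and $Hg^2\to Fg^2$. It follows that
\[
\limsup H(S_\delta-g)^2\le F(S-g)^2,
\]
and the right side can be made arbitrarily small. For a Lipschitz function $\ell$, compare both $\ell(S_\delta)$ and $\ell(S)$ with the bounded function $\ell(g)$. This gives
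\begin{equation}\label{conv}
H\ell(S_\delta)\to F\ell(S),\qquad H\{\ell(S_\delta)^2\}\to F\{\ell(S)^2\}.
\end{equation}
For $u,b>0$ and $\delta\le u/b$, Markov's inequality gives $H(|m|>u)\le(\delta/u)^2H(|S_\delta|-b)_+^2$. Applying (\ref{conv}) and then letting $b\to\infty$, we obtain
\begin{equation}\label{tail}
H(|m|>u)=o(\delta^2)\qquad\text{for every }u>0 .
\end{equation}
If $k=0$, take $m_0=0$ and $m_1=m$. These give the pairs $(H,H)\in\cP_0$ and $(F,G)\in\cP_1$, with $\Delta=Hm^2\sim\delta^2I_0(F)/4$. Lemma~\ref{l2} then proves (c).

\emph{Step 3: the value of $I_k(F)$ for $k>0$.} If $Ff=0$, then $F(fg)\le\osc(g)Ff_+$ for bounded $g$. Taking $f=S$ shows that $I_k(F)=0$ if $2k\ge FS_+$.

Now let $2k<FS_+$. Then (\ref{clip}) has a unique solution, and $a<0<b$. Taking $f=S-\bar S$ gives
\[
2F(Sg)-Fg^2-4k\osc(g)\le2F(\bar Sg)-Fg^2\le F\bar S^2 .
\]
Conversely, approximate $\bar S$ in $L^2(F)$ by a function in $C_0(\cZ)$, clip this function to $[a,b]$, and approximate the result uniformly by $g\in\cD$. Along such a sequence, $g\to\bar S$ in $L^2(F)$ and $\limsup\osc(g)\le b-a$. Since $F\{(S-\bar S)\bar S\}=2k(b-a)$,
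\[
I_k(F)\ge2F(S\bar S)-F\bar S^2-4k(b-a)=F\bar S^2>0 .
\]
This proves Remark~\ref{r2}.

\emph{Step 4: least favorable pairs for $k>0$.} By (\ref{conv}) and $HS_\delta=0$, for small $\delta$ there are $a_\delta<0<b_\delta$ with
\[
H(S_\delta-b_\delta)_+=H(a_\delta-S_\delta)_+=2k .
\]
They converge to $a$ and $b$, because the limiting functions in (\ref{clip}) are strictly monotone where positive. Let $\bar S_\delta$ be $S_\delta$ clipped to $[a_\delta,b_\delta]$, and put
\[
m_0=\delta(S_\delta-\bar S_\delta)/4,\qquad m_1=m-m_0 .
\]
Then $Hm_j=0$, $|m_j|\le|m|$ and $H|m_0|=k\delta$.

The pair given by $m_0$ has total variation distance $H|m_0|=k\delta$, so it belongs to $\cP_0$. The pair given by $m_1$ is $(F+\mu,G-\mu)$, where $\mu=m_0H$. We have $(G-\mu)-(F+\mu)K_\delta=-\mu-\mu K_\delta$. This signed measure has mass zero and variation norm at most $2k\delta$, so the pair belongs to $\cP_1$.

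Finally, $m_1-m_0=\delta\bar S_\delta/2$. By (\ref{conv}) and Step 3,
\begin{equation}\label{Delta}
\Delta=H(m_1-m_0)^2\sim\delta^2I_k(F)/4 .
\end{equation}
Condition (\ref{lind}) follows from (\ref{tail}), so Lemma~\ref{l2} applies. The law of $N$ depends only on $H$, and hence the bound holds for every pair with this pooled law. \eop

\subsection{Proof of Theorem \ref{t3}}\label{a5}

Take $\varepsilon$ and $M$ from (\ref{tune}), and $\eta=1$. Then $R=z_*^2+O\{\delta\log^2(1/\delta)\}$. Let $l=\lceil1/\delta\rceil$. For $a,w\in\{1/l,2/l,\ldots,1\}$, put
\[
t=\frac{\delta}{2w},\qquad\psi(x)=t(x-a),\qquad d_j=\frac{t\delta_j}2 .
\]
These are certificates, because $\E\{A\psi(Z)\}$ is $t/2$ times the mean difference. Give each the weight $l^{-2}$. Their increments are
\[
\gamma(x)=t\delta-t^2\{|x-a|+\max(|\delta_0|,|\delta_1|)/2\}^2 .
\]
Validity follows from Theorem~\ref{t1}. For $a=w=1$ we have $v\le5\delta/8\le\varepsilon$, $d=\delta^2/4\le\varepsilon^2$ and $\gamma\ge7\delta^2/64$ everywhere. So $N$ is bounded, by (\ref{regret}).

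Let $\mu$ be the mean of $H$, and choose grid points with $|a-\mu|\le\delta$ and $|w-\sigma^2|\le\delta$. This certificate is admissible for small $\delta$, and
\[
H\gamma=\frac{\delta^2}{2w}-\frac{\delta^2\{\sigma^2+O(\delta)\}}{4w^2}=\frac{\delta^2}{4\sigma^2}\{1+O(\delta)\},\qquad H|\gamma|=O(\delta^2).
\]
Lemma~\ref{l1} gives the upper bound.

For the lower bound, take $m_j(x)=\delta_j(x-\mu)/(2\sigma^2)$. These functions have mean zero under $H$ and tend to zero uniformly, so (\ref{lind}) holds. The corresponding pairs have mean differences $\delta_j$, and $\Delta=\delta^2/(4\sigma^2)$. Lemma~\ref{l2} completes the proof. \eop

\subsection{Proof of Corollary \ref{c1}}

Let $n$ be deterministic with $n/n(F)\to\theta\in(0,\infty)$. We show that $J_n\to\theta z_*^2$ in probability.

The proof of Theorem~\ref{t2} constructs, for every $k\ge0$ and without using (C), pairs satisfying (\ref{Delta}). By (\ref{dual}), each increment of $J_n$ has conditional mean at most $\Delta$, and $n\Delta\to\theta z_*^2$. The martingale part of $J_n$ has variance at most $25n\varepsilon^4\to0$. Hence $J_n\le\theta z_*^2+o_p(1)$.

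Conversely, (\ref{regret}), (\ref{expand}) and Chebyshev's inequality give, for each fixed $j$,
\[
J_n\ge\theta z_*^2\{2FLg_j-Fg_j^2-4k\osc(g_j)\}/I_k(F)-o_p(1).
\]
The expression in braces can be made arbitrarily close to $I_k(F)$, which proves the convergence.

Since $R\to z_*^2$, taking $n=n_p$ gives $\widehat N/n(F)\to1+\zeta$ in probability. Taking $n=\lceil(1+\zeta/2)n(F)\rceil$ gives $\PP(N\le n)\ge\PP(J_n\ge R)\to1$. Since $\PP(n\le\widehat N)\to1$, the result follows. \eop

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Albers, W. (1991). Second order analysis of two-stage rank tests for the one-sample problem. \emph{Ann. Statist.} 19, 1042--1052.
\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.} 66, 321--352.
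\item Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\item Farrell, R. H. (1966). Bounded length confidence intervals for the $p$-point of a distribution function, III. \emph{Ann. Math. Statist.} 37, 586--592.
\item Fisher, L. D. (1998). Self-designing clinical trials. \emph{Stat. Med.} 17, 1551--1562.
\item Friede, T. and Miller, F. (2012). Blinded continuous monitoring of nuisance parameters in clinical trials. \emph{J. R. Stat. Soc. C} 61, 601--618.
\item Glimm, E. and L\"auter, J. (2013). Some notes on blinded sample size re-estimation. arXiv:1301.4167.
\item Gould, A. L. and Shih, W. J. (1992). Sample size re-estimation without unblinding for normally distributed outcomes with unknown variance. \emph{Comm. Statist. Theory Methods} 21, 2833--2853.
\item H\'ajek, J. (1962). Asymptotically most powerful rank-order tests. \emph{Ann. Math. Statist.} 33, 1124--1147.
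\item Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\item Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\item Kieser, M. and Friede, T. (2003). Simple procedures for blinded sample size adjustment that do not affect the type I error rate. \emph{Stat. Med.} 22, 3571--3581.
\item Maeda, H., Xu, L.-H., Hattori, S. and Friede, T. (2026). Blinded sample size re-estimation accounting for uncertainty in small sample mid-trial estimation. arXiv:2602.03218.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
\item Mehta, C. R. and Tsiatis, A. A. (2001). Flexible sample size considerations using information-based interim monitoring. \emph{Drug Inf. J.} 35, 1095--1112.
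\item Proschan, M., Glimm, E. and Posch, M. (2014). Connections between permutation and $t$-tests: relevance to adaptive methods. \emph{Stat. Med.} 33, 4734--4742.
\item Rieder, H. (1978). A robust asymptotic testing model. \emph{Ann. Statist.} 6, 1080--1094.
\item Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.
\item Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. \emph{Ann. Math. Statist.} 16, 243--258.
\item Wittes, J. and Brittain, E. (1990). The role of internal pilot studies in increasing the efficiency of clinical trials. \emph{Stat. Med.} 9, 65--72.
\item Xu, L.-H. and Friede, T. (2025). A note on blinded continuous monitoring for continuous outcomes. arXiv:2507.22202.
\item Xu, L.-H., Li, L. and Friede, T. (2026). A unified framework for robust blinded sample size re-estimation based on nuisance parameters. arXiv:2611.10957.
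\end{list}}

\end{document}
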